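# A LOCAL-TO-GLOBAL MINIMAX PRINCIPLE FOR HÖLDER-SMOOTH CONDITIONAL OUTCOME LAWS AND TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Borrowing outcomes from other units gives an error bound at each query, but a generator that shares information across queries might do better on average. We show that under Hölder smoothness its worst-case gain is at most a constant factor, however the treatment arms are placed. We consider bounded scalar outcomes and a fixed representation in $\mathbb R^d$. The control law and the contrast between arms have known Hölder orders $\alpha,\beta>0$ and known radii. For every design, we construct one prior that is least favorable at all queries simultaneously, up to a constant depending only on $(d,\alpha,\beta)$. For every query population, the minimax conditional Wasserstein and treatment-effect risks are therefore averages of a pointwise modulus, up to that constant, and signed donor weights attain them. The result holds for any fixed design and for any random design with known law, without overlap or density conditions. It also allows a known bound on confounding bias. For Lipschitz laws and fixed donors in an arbitrary metric space, we show that the usual neighbor bound is tight up to a logarithm, and that this logarithm is necessary.

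## 1 INTRODUCTION

Observational data rarely cover both treatments wherever a prediction is needed. One arm may be sparse, confined to a thin region, or absent near a query. How accurately we can learn the conditional potential-outcome law $P_a(\cdot\mid x)$ then depends on where the observed units lie.

Neighborhood-guided flow matching (NGFM; Anonymous, 2027) trains a generator on outcomes borrowed from nearby donors. For outcomes in $[0,1]$ and laws that are $L$-Lipschitz in $W_1$, its Theorem 1 bounds the expected error of the donor law by

$$L\sum_j q_j\,|x-X_j|+\frac{1}{2\sqrt{K_{\rm eff}}},\qquad K_{\rm eff}^{-1}=\sum_jq_j^2. \tag{1}$$

This bound does not say whether a better method exists. At a single query, optimal weights follow from classical two-point theory (Donoho, 1994). Generators, however, are judged by error averaged over a population, and one truth need not be hard at every query. Over Sobolev balls, for example, the averaged risk is polynomially smaller than the pointwise risk even under a uniform design.

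For Hölder classes, the standard lower bound places disjoint bumps in balls that contain few observations. This fails on general designs once smoothness exceeds one. Donors near a curved surface reveal values along it but hide slopes across it. The hardest perturbation must then follow the surface far beyond the query's neighborhood. Perturbations for different queries can overlap at arbitrarily many scales.

We therefore ask: *on an arbitrary design, can any generator beat the best query-by-query borrowing rule, and what quantity measures how far a prediction can be trusted?*

Our contributions are threefold. First, we determine the minimax risk up to constants for every design, every query population, and every pair of smoothness orders (Theorem 1 and Corollary 1). The result covers both bounded outcome laws and the conditional mean effect, for fixed designs and known random designs. Second, we prove the analytic fact behind it: the smooth perturbations that a design cannot detect are generated, at every point, by boundedly many families of disjointly supported ones (Theorem 2). Third, we examine distance-based support. It can miss polynomial differences in risk above Lipschitz smoothness (Proposition 2), whereas (1) is tight up to a logarithm for fixed donors in every metric space (Theorem 3).

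## 2 RELATED WORK

**Conditional laws and treatment effects.** Bénézet et al. (2024) analyze neighbor estimators of Lipschitz conditional laws when the design density is bounded below. Tang & Yang (2025) and Park et al. (2026) obtain minimax Wasserstein rates over classes of covariate distributions. Gao & Han (2020) and Kennedy et al. (2024) study effects that are smoother than the baseline, on grids or under regular random designs. We characterize the risk of each individual design and query population.

**Overlap and covariate shift.** Kpotufe & Martinet (2021), Pathak et al. (2022), Schmidt-Hieber & Zamolodtchikov (2024), and Zamolodtchikov (2026) measure support through ball masses or densities, at smoothness up to one. Higher smoothness has been treated for univariate designs (Gaïffas, 2009; Xiang et al., 2026). Pathak et al. (2024) allow general designs under ellipsoidal constraints. Krieg & Sonnleitner (2024) allow arbitrary point sets, with noiseless data and error measured under Lebesgue measure. We know of no earlier characterization for all Hölder orders with both the design and the query law arbitrary.

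**Optimal weights and smooth extension.** The duality between linear weights and a two-point modulus is classical (Donoho, 1994; Polyanskiy & Wu, 2019). Imbens & Wager (2019) and Armstrong & Kolesár (2021) apply it to single causal parameters. Our Proposition 1 is a direct adaptation; the new part is the simultaneous lower bound. Its proof borrows an idea from work on Whitney's extension problem: the set of feasible Taylor polynomials changes type only boundedly often across scales (Fefferman, 2005; Carruth et al., 2020). We use none of the theorems of those two papers.

## 3 QUERY-WISE BORROWING

### 3.1 Causal target and smoothness

We observe $(X_i,A_i,Y_i)\in\mathbb R^d\times\{0,1\}\times[0,1]$ for $i\le n$. Here $X_i$ is a covariate vector or an independently fitted representation. The *design measure* $\nu$ covers two settings:

- **Fixed design:** $\nu=\sum_i\delta_{(X_i,A_i)}$, for arbitrary points.
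- **Random design:** the pairs $(X_i,A_i)$ are i.i.d. with an arbitrary known law, and $\nu$ is $n$ times that law.

Given the design, outcomes are independent with laws $R_{A_i}(\cdot\mid X_i)$. We assume

$$W_1\big(R_a(\cdot\mid x),P_a(\cdot\mid x)\big)\le b(x,a) \tag{2}$$

for a known measurable $b$ with values in $[0,1]$. Consistency and conditional exchangeability give $b=0$. Positive $b$ allows bounded confounding bias.

For $s>0$ and $k=\lceil s\rceil-1$, define the Hölder seminorm

$$[g]_s=\max_{|\kappa|=k}\ \sup_{x\ne z}\frac{|\partial^\kappa g(x)-\partial^\kappa g(z)|}{|x-z|^{s-k}}.$$

Write $P_a\varphi(x)=\int\varphi\,dP_a(\cdot\mid x)$. For $\alpha,\beta,L_0,L_1>0$, the model $\mathcal P$ consists of all laws satisfying (2) and

$$[P_0\varphi]_\alpha\le L_0,\qquad [P_1\varphi-P_0\varphi]_\beta\le L_1\qquad\text{for every 1-Lipschitz }\varphi. \tag{3}$$

A smooth contrast lets a scarce arm borrow outcomes from the other arm. The one-arm problem is the case in which all units have $A_i=0$ and the target is $P_0$. With $\alpha=1$, it is the Lipschitz model behind (1).

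We consider three targets $T\in\{0,1,\tau\}$. Their errors are

$$\mathrm{err}_a(x)=W_1\big(\widehat P_a(\cdot\mid x),P_a(\cdot\mid x)\big),\qquad \mathrm{err}_\tau(x)=|\widehat\tau(x)-\tau(x)|,$$

where $\tau$ is the difference of conditional means. Set $\ell_0=(1,0)$, $\ell_1=(1,1)$, and $\ell_\tau=(0,1)$.

### 3.2 Local support and donor weights

**What the design cannot detect.** Let $\mathcal F$ contain the pairs $f=(f_0,f_1)$ with $[f_0]_\alpha\le L_0$, $[f_1]_\beta\le L_1$, and $|f_0|,|f_1|\le1$. Put $u_f(x,a)=f_0(x)+af_1(x)$ and define

$$\mathcal K=\Big\{f\in\mathcal F:\int(|u_f|-b)_+^2\,d\nu\le1\Big\},\qquad \omega_T(x)=\sup_{f\in\mathcal K}\ \ell_T\cdot f(x). \tag{4}$$

The *modulus* $\omega_T(x)$ is the largest change at $x$ produced by a smooth perturbation that the data cannot reliably detect.

**Which donors to use.** Give signed weights $w\in L^2(\nu)$ the cost

$$\mathcal B_x(w)=\sup_{f\in\mathcal F}\Big|\ell_T\cdot f(x)-\int wu_f\,d\nu\Big|+\int b|w|\,d\nu+\|w\|_{L^2(\nu)}. \tag{5}$$

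At each query we choose weights within a factor two of the minimum. In a fixed design, Whitney's extension theorem (Stein, 1970, Chapter VI) lets one replace $\mathcal F$ by $O(n^2)$ linear inequalities on Taylor coefficients at a constant-factor cost. Minimization is then a second-order cone program.

### 3.3 From signed weights to endpoints

With $w_i=w(X_i,A_i)$, form $\widehat S(y)=\sum_iw_i\mathbf 1\{Y_i>y\}$. For $T=\tau$, return $\widehat\tau(x)=\sum_iw_iY_i$.

For $T=a$, return the probability law on $\{0,Y_1,\dots,Y_n,1\}$ whose survival function is closest to $\widehat S$ in $L^1[0,1]$. Its weights are nonnegative, so it can serve as a flow-matching endpoint law.

## 4 CAN ANY GENERATOR BEAT QUERY-WISE BORROWING?

We first bound the error at one query and then show that all these bounds are tight together. Proofs are in Appendices A and B.

**Proposition 1 (Query-wise guarantee).** *For every $x$ and $T$, $\min_w\mathcal B_x(w)=\omega_T(x)$. The estimator of Section 3 satisfies*

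$$\sup_{\mathcal P}\big(\mathbb E\,\mathrm{err}_T(x)^2\big)^{1/2}\le4\,\omega_T(x).$$

*In a fixed design, $\mathrm{err}_T(x)\le4\omega_T(x)(1+\sqrt{u/2})$ with probability at least $1-e^{-u}$, for every $u>0$.*

**One prior is hard everywhere.** A two-point argument chooses a different pair of truths for each query. Our main result removes that dependence.

**Theorem 1 (Simultaneously least favorable prior).** *There is $c=c(d,\alpha,\beta)>0$ with the following property. For every design in Section 3.1 and all $L_0,L_1,b$, there is a prior $\Pi$ on $\mathcal P$ such that every estimator satisfies*

$$\mathbb E_\Pi\,\mathrm{err}_T(x)\ge c\,\omega_T(x)\qquad\text{for all }x\in\mathbb R^d\text{ and }T\in\{0,1,\tau\}.$$

**Corollary 1 (Minimax risk of every design).** *For every query distribution $Q$ on $\mathbb R^d$ and every $1\le p\le2$,*

$$c\,\|\omega_T\|_{L^p(Q)}\ \le\ \inf_{\rm estimators}\ \sup_{\mathcal P}\Big(\mathbb E\int\mathrm{err}_T^p\,dQ\Big)^{1/p}\ \le\ 4\,\|\omega_T\|_{L^p(Q)}. \tag{6}$$

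*If the design is random, $X\in[0,1]^d$, and $\min(\alpha,\beta)>d/2$, the design law need not be known. Weights computed from the observed design attain the upper bound with $4$ replaced by $C(d,\alpha,\beta,L_0,L_1)$.*

Thus the minimax conditional $W_1$ error, averaged over arms, is of order $\int(\omega_0+\omega_1)\,dQ$. The minimax mean squared effect error (PEHE) is of order $\int\omega_\tau^2\,dQ$.

The infimum in (6) includes estimators that know $Q$, while our weights do not use it. Alignment with the query population, importance weighting, and nonlinear sharing across queries can therefore lower the worst-case risk by at most a constant factor.

**Undetectable perturbations form boundedly many layers.** The analytic result behind Theorem 1 holds more generally. Fix $s_1,\dots,s_m>0$ and radii $L_1,\dots,L_m>0$. Let $\mathbb F$ be the space of bounded $f:\mathbb R^d\to\mathbb R^m$ with every $[f_k]_{s_k}$ finite. Let $N$ be a norm on $\mathbb F$ such that

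$$N(f)\ge\max_k\|f_k\|_\infty,\qquad N(\chi f)\le N(f)$$

for every smooth, compactly supported $\chi$ with $0\le\chi\le1$. Put

$$\|f\|=\max\Big\{N(f),\ \max_k\,[f_k]_{s_k}/L_k\Big\},\qquad J_xf=\big(\partial^\kappa f_k(x)/L_k\big)_{k\le m,\ |\kappa|<s_k}.$$

**Theorem 2 (Layer decomposition).** *There are $M$ and $C$, depending only on $d,s_1,\dots,s_m$, and families $\Psi_1,\dots,\Psi_M$ in the unit ball of $\|\cdot\|$ such that:*

1. *The members of each family are supported in pairwise disjoint balls, which form a locally finite collection.*
2. *For every $x$ and every $f$ with $\|f\|\le1$, there are $\psi_r\in\Psi_r$ and $|c_r|\le C$ with $J_xf=\sum_{r\le M}c_rJ_x\psi_r$.*

The families depend on $N$, and hence on the design, but their number does not. Theorem 1 follows by choosing one family at random and giving its members independent signs.

## 5 THE ROLE OF DONOR DISTANCES

### 5.1 Do distances determine reliability?

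Suppose treatment is offered only in a thin eligibility band. Let $X$ be uniform on $[-1,1]^d$ with $d\ge2$, and let $P(A=1\mid X=x)=\frac12\mathbf 1\{|x_d|\le\varepsilon\}$. Take $b=0$ and $L_0=L_1=1$. The expected treated count is of order $n_1=n\varepsilon$.

**Proposition 2 (One bandwidth per derivative).** *Assume $n_1\ge1$ and $\varepsilon\le n_1^{-1/(2\beta+d-1)}$. For $x\in[-1,1]^d$ with $|x_d|=\Delta$,*

$$\omega_\tau(x)\asymp\Delta^\beta+\sum_{0\le k<\beta}\Delta^kh_k^{\beta-k},\qquad h_k=\min\Big\{1,(n_1\varepsilon^{2k})^{-1/(2\beta-2k+d-1)}\Big\}.$$

Take $d=\beta=2$ and $\Delta=2n_1^{-1/5}$. The risk is of order $n_1^{-2/5}$ when $\varepsilon=n_1^{-1/5}$, and $n_1^{-1/5}$ when $\varepsilon=n_1^{-1/2}$. Yet in both designs the band is at distance of order $\Delta$. In both, a ball of radius $r\in[2\Delta,1]$ around the query has expected treated count of order $n_1r$. The orders of these distances and counts therefore do not determine the risk.

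### 5.2 What survives in high dimension?

The constant in Theorem 1 depends on $d$. At Lipschitz smoothness there is a dimension-free substitute.

Let $(\mathcal X,\varrho)$ be any metric space, with fixed donors $x_1,\dots,x_n$ from one arm. Their outcomes are independent with laws $P(\cdot\mid x_j)$ on $[0,1]$, where $W_1(P(\cdot\mid x),P(\cdot\mid z))\le\varrho(x,z)$. Optimizing (1) over probability weights gives the upper bound

$$B(x)=\min\Big\{1,\ \min_q\Big(\sum_jq_j\varrho(x,x_j)+\tfrac12\|q\|_2\Big)\Big\}.$$

**Theorem 3 (Converse to the donor bound).** *There is a prior on this class under which every estimator has expected $W_1$ error at least $cB(x)/\log(2/B(x))$ at every $x$, with $c>0$ absolute. Conversely, there is a sequence of designs and query laws with $\sup B\to0$ whose minimax averaged $W_1$ risk is $O\big(\int B/\log(2/B)\,dQ\big)$.*

## 6 CONCLUSION

For bounded outcomes and Hölder laws in fixed dimension, the modulus $\omega_T$ answers both how to borrow and when to trust the result. Its dual problem supplies the donor weights, its value bounds the error at each query, and its average is the minimax risk up to constants.

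## A DETAILED ANALYSIS OF THE LAYER DECOMPOSITION

This appendix proves Theorem 2. Unless stated otherwise, constants depend only on $d,s_1,\dots,s_m$.

**Rescaled jets.** Let $D$ be the number of coordinates of the jet $J_xf$. Put $\gamma=\min_k(s_k-\lceil s_k\rceil+1)\in(0,1]$ and $\bar s=\max_ks_k$. For $\delta>0$, define a Euclidean norm on $\mathbb R^D$ by

$$|v|_\delta^2=\sum_{k,\kappa}\delta^{2(|\kappa|-s_k)}v_{k,\kappa}^2.$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(0,1/4)$ and compactly supported in $B(0,1/2)$. Balls are open in this appendix. We use three estimates:

$$(\delta/\delta')^\gamma|v|_\delta\le|v|_{\delta'}\le(\delta/\delta')^{\bar s}|v|_\delta\qquad(\delta'\le\delta), \tag{7}$$

$$|J_xf-J_zf|_\delta\le C_0\eta^\gamma\big(|J_zf|_\delta+\|f\|\big)\qquad(|x-z|\le\eta\delta,\ \eta\le1), \tag{8}$$

$$\big\|\chi\big((\cdot-z)/\delta\big)f\big\|\le C\big(|J_zf|_\delta+\|f\|\big). \tag{9}$$

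The first holds because $\gamma\le s_k-|\kappa|\le\bar s$. For the others, consider $y\mapsto f_k(z+\delta y)/(L_k\delta^{s_k})$. Its derivatives at zero are bounded by $|J_zf|_\delta$, and its seminorm is at most $\|f\|$. Taylor's theorem gives (8) and bounds its full Hölder norm on the unit ball. The product rule then bounds the seminorms in (9), and the cutoff does not increase $N$.

**Critical scales.** Call a subspace $V\subset\mathbb F$ *active at $(x,\delta)$* if

$$|J_xg|_\delta\ge\|g\|\qquad\text{for all }g\in V.$$

By (7), it remains active at smaller scales. For $1\le j\le D$, define

$$\delta_j(x)=\sup\{\delta:\text{ some }j\text{-dimensional subspace is active at }(x,\delta)\}.$$

Then $\infty>\delta_1(x)\ge\dots\ge\delta_D(x)>0$.

For finiteness, the Taylor polynomial of $f_k$ at $x$ is bounded on $B(x,1)$ by $\|f_k\|_\infty+C[f_k]_{s_k}$. Hence $|J_xf|_1\le C_L\|f\|$, where $C_L$ may depend on the radii. By (7), no line is active at large $\delta$.

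For positivity, cutoff polynomials give a $D$-dimensional space on which $J_x$ is injective. By (7), this space is active at small $\delta$.

**Each critical scale varies slowly.** Fix $\eta\le1$ with $C_0\eta^\gamma\le1/4$. For each $j$ and $z$, set $t=\delta_j(z)/2$ and $\rho_j(z)=\eta t$. Choose a $j$-dimensional space $V_{j,z}$ that is active at $(z,t)$. By (8),

$$|J_xg|_t\ge\tfrac12|J_zg|_t\ge\tfrac12\|g\|\qquad\big(g\in V_{j,z},\ |x-z|\le\rho_j(z)\big). \tag{10}$$

For such $x$, the space $V_{j,z}$ is active at $(x,2^{-1/\gamma}t)$. Thus $\delta_j(x)\ge\delta_j(z)/\Lambda$, where $\Lambda=2^{1+1/\gamma}$. Applying this with the point of larger radius as center gives

$$|x-z|\le\max\{\rho_j(x),\rho_j(z)\}\quad\Longrightarrow\quad\Lambda^{-1}\le\frac{\rho_j(x)}{\rho_j(z)}\le\Lambda. \tag{11}$$

**One cover for each scale.** We use the standard covering argument for slowly varying radii (Hörmander, 1983, §1.4). Choose a maximal set $Z_j$ for which the balls $B(z,\rho_j(z)/(8\Lambda))$ are disjoint. It is countable. The corresponding ball around any $x$ meets one of these, so (11) gives $|x-z|<\rho_j(z)/4$ for some $z\in Z_j$.

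Suppose $z\in Z_j$ and $B(z,\rho_j(z)/2)$ meets $B(x,\rho_j(x)/2)$. By (11), the radii are comparable. Comparing volumes of the disjoint small balls shows that only boundedly many $z$ have this property.

The balls $B(z,\rho_j(z)/2)$, $z\in Z_j$, are therefore locally finite, and each meets boundedly many others. Greedy coloring splits them into boundedly many classes of disjoint balls.

**The families.** For $z\in Z_j$ and $t=\delta_j(z)/2$, choose a basis $e_{j,z,1},\dots,e_{j,z,j}$ of $V_{j,z}$ that is orthonormal for $g\mapsto|J_zg|_t$. Activity gives $\|e_{j,z,i}\|\le1$. Set

$$\psi_{j,z,i}=c_0\,\chi\big((\cdot-z)/\rho_j(z)\big)\,e_{j,z,i}.$$

By (7) and (9), these functions have norm at most one for a small constant $c_0$. Form one family for each occurring combination of $j$, $i$, and color. The number of families is bounded, and property 1 holds.

**Removing one layer at a time.** Fix $x$ and $f$ with $\|f\|\le1$. For each $j$, choose $z_j\in Z_j$ with $|x-z_j|<\rho_j(z_j)/4$. Write $V_j=V_{j,z_j}$ and $t_j=\delta_j(z_j)/2$. By (11), $t_j\asymp\delta_j(x)$.

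Starting from $f^{(1)}=f$, we construct $g_j\in V_j$ and $f^{(j+1)}=f^{(j)}-g_j$ such that $J_xf^{(D+1)}=0$ and, for $j\le D$,

$$\|f^{(j)}\|\le C_j,\qquad |J_xf^{(j)}|_{t_j}\le C_j,\qquad |J_xg_j|_{t_j}\le3C_j. \tag{12}$$

No line is active at $(x,2\delta_1(x))$, so $|J_xf|_{2\delta_1(x)}\le1$. By (7), the first two bounds hold for $j=1$. Suppose they hold at step $j$. There are three cases.

*Case 1: $j<D$ and $2\delta_{j+1}(x)\ge4^{-1/\gamma}t_j$.* Then $t_{j+1}\asymp t_j$. Take $g_j=0$ and use (7).

*Case 2: $f^{(j)}\in V_j$.* Take $g_j=f^{(j)}$.

*Case 3: neither holds.* The space $V_j+\mathbb Rf^{(j)}$ has dimension $j+1$. If $j<D$, it is not active at $(x,2\delta_{j+1}(x))$, so it contains $h$ with

$$\|h\|=1,\qquad |J_xh|_{2\delta_{j+1}(x)}<1. \tag{13}$$

If $j=D$, a dimension count gives $h$ with $\|h\|=1$ and $J_xh=0$. In both situations $|J_xh|_{t_j}\le1/4$; for $j<D$ this uses (7) and the failure of Case 1.

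Write $h=\lambda f^{(j)}-g$ with $g\in V_j$. By (10),

$$\|g\|\le2|J_xg|_{t_j}\le2|\lambda|C_j+\tfrac12.$$

Therefore $1=\|h\|\le3|\lambda|C_j+\frac12$, which gives $|\lambda|\ge1/(6C_j)$.

Take $g_j=g/\lambda$, so that $f^{(j+1)}=h/\lambda$. Then $\|f^{(j+1)}\|\le6C_j$ and $|J_xg_j|_{t_j}\le C_j+6C_j/4\le3C_j$. For $j<D$, (13) and $t_{j+1}\asymp\delta_{j+1}(x)$ give $|J_xf^{(j+1)}|_{t_{j+1}}\le CC_j$. For $j=D$, the remaining jet is zero.

There are only $D$ steps, so all $C_j$ are bounded.

**Completion of the proof.** We have $J_xf=\sum_jJ_xg_j$. The coefficient vector of $g_j$ in the basis $(e_{j,z_j,i})_i$ has length $|J_{z_j}g_j|_{t_j}\le6C_j$, by (10) and (12). The cutoff at $z_j$ equals one near $x$, so $J_xe_{j,z_j,i}=c_0^{-1}J_x\psi_{j,z_j,i}$. These functions belong to distinct families, which proves property 2. ∎

## B THEORETICAL DETAILS AND PROOFS

**Duality (Proposition 1).** Let $\mathcal U=\{v\in L^2(\nu):\|(|v|-b)_+\|_{L^2(\nu)}\le1\}$. This closed convex set is the sum of the unit ball and $\{|v|\le b\}$. Hence

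$$\sup_{v\in\mathcal U}\langle w,v\rangle=\|w\|_{L^2(\nu)}+\int b|w|\,d\nu.$$

For $f\in\mathcal K$ we have $u_f\in\mathcal U$, so $\ell_T\cdot f(x)\le\mathcal B_x(w)$ for every $w$.

For the reverse inequality, define

$$G(u)=\sup\{\ell_T\cdot f(x):f\in\mathcal F,\ u_f-u\in\mathcal U\}.$$

This function is concave and lies in $[0,2]$ on the unit ball. It therefore has a supergradient $w$ at zero, where $G(0)=\omega_T(x)$. Taking $u=u_f-v$ gives

$$\ell_T\cdot f(x)-\langle w,u_f\rangle+\langle w,v\rangle\le\omega_T(x)\qquad(f\in\mathcal F,\ v\in\mathcal U).$$

Since $\mathcal F$ is symmetric, taking suprema yields $\mathcal B_x(w)\le\omega_T(x)$.

The cost is continuous in $w$ and in $x$, and $\omega_T$ is positive and continuous. Choosing the first element of a countable dense set with cost at most $2\omega_T(x)$ makes the estimator measurable.

**Risk of the weights (Proposition 1).** Let $S$ be the target survival function at $x$, or the difference of the two survival functions when $T=\tau$. Put $E=\|\widehat S-S\|_{L^1[0,1]}$.

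If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then $(P_0\varphi,P_1\varphi-P_0\varphi)\in\mathcal F$. Integrating $\varphi'$ against a survival function gives the expectation of $\varphi$. Taking the supremum over $|\varphi'|\le1$ and using (2) bounds $\|\mathbb E\widehat S-S\|_1$ by the first two terms of (5).

In either design, $\operatorname{Var}\widehat S(y)\le\|w\|_{L^2(\nu)}^2$. Minkowski's inequality gives $(\mathbb EE^2)^{1/2}\le\mathcal B_x(w)\le2\omega_T(x)$.

For $T=\tau$, we have $\mathrm{err}_\tau\le E$. For $T=a$, average $S$ over the intervals between consecutive points of $\{0,Y_1,\dots,Y_n,1\}$. This gives an admissible survival function within $E$ of $\widehat S$, so $\mathrm{err}_a\le2E$.

In a fixed design, changing $Y_i$ changes $E$ by at most $|w_i|$. McDiarmid's inequality gives the tail bound. ∎

**Independent signs.** This step is the argument of Assouad (1983). Let $\Psi\subset\mathcal K$ be a locally finite family with at most one member nonzero at each point. Draw independent uniform signs $\sigma_\psi$. Let $P_a(\cdot\mid x)$ and $R_a(\cdot\mid x)$ be Bernoulli, with respective means

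$$\frac12+\frac18\sum_\psi\sigma_\psi u_\psi,\qquad\frac12+\frac18\sum_\psi\sigma_\psi\operatorname{sign}(u_\psi)(|u_\psi|-b)_+,$$

evaluated at $(x,a)$. Both means lie in $[1/4,3/4]$, and (2) holds. At most two members contribute to any Hölder difference quotient, so (3) holds too.

For means in this range, the Bernoulli KL divergence is at most $16/3$ times the squared difference. Flipping one sign therefore changes the data law by KL divergence at most

$$\frac{16}3\cdot\frac1{16}\int(|u_\psi|-b)_+^2\,d\nu\le\frac13.$$

By Pinsker's inequality, the total variation distance is below $1/2$. The flip moves the target at $x$ by $|\ell_T\cdot\psi(x)|/4$. Conditioning on the other signs and applying the two-point bound gives

$$\mathbb E\,\mathrm{err}_T(x)\ge\frac1{16}\sum_{\psi\in\Psi}|\ell_T\cdot\psi(x)|, \tag{14}$$

where the sum has at most one nonzero term.

**The simultaneous prior (Theorem 1).** Apply Theorem 2 with orders $(\alpha,\beta)$, radii $(L_0,L_1)$, and

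$$N(f)=\max\big\{\|f_0\|_\infty,\ \|f_1\|_\infty,\ \inf\{t>0:u_f\in t\,\mathcal U\}\big\}.$$

Since $|u_{\chi f}|\le|u_f|$, this norm is admissible. The unit ball of $\|\cdot\|$ is $\mathcal K$. Property 2 gives

$$\omega_T(x)\le C\sum_{r\le M}\sum_{\psi\in\Psi_r}|\ell_T\cdot\psi(x)|.$$

Let $\Pi$ choose $r$ uniformly and then draw signs for $\Psi_r$. Averaging (14) over $r$ proves the theorem with $c=1/(16CM)$. ∎

**Averaged risk (Corollary 1).** Jensen's inequality and Fubini's theorem turn Theorem 1 and Proposition 1 into (6).

For the last assertion, let $w$ minimize (5) for the population design $\nu$. Let $\nu_n$ be the empirical design and $\omega_{T,n}$ its modulus. Evaluating the empirical cost at $w$ gives

$$\omega_{T,n}(x)\le\omega_T(x)+\sup_{f\in\mathcal F}\Big|\int wu_f\,d(\nu_n-\nu)\Big|+\int b|w|\,d\nu_n+\|w\|_{L^2(\nu_n)}.$$

Each of the last two terms has root mean square at most $\omega_T(x)$.

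After symmetrization, the remaining process is conditionally sub-Gaussian for the metric $\|w\|_{L^2(\nu_n)}\|u_f-u_g\|_\infty$. On the unit cube, the uniform-norm entropy of $\mathcal F$ is $O(\epsilon^{-d/\min(\alpha,\beta)})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Dudley's integral converges when $\min(\alpha,\beta)>d/2$. The supremum thus has root mean square at most $C\|w\|_{L^2(\nu)}\le C\omega_T(x)$.

Hence $\mathbb E\,\omega_{T,n}(x)^2\le C\omega_T(x)^2$. Apply Proposition 1 conditionally on the design. ∎

**The eligibility band (Proposition 2).** Write $x=(x',x_d)$ and $x^\circ=(x',0)$. The assumption on $\varepsilon$ gives $h_k\ge\varepsilon$.

For the lower bound, take $f_0=0$ and

$$f_1(y)=c\,y_d^k\,h_k^{\beta-k}\chi\big((y-x^\circ)/h_k\big).$$

Its squared design norm is $O(c^2n_1\varepsilon^{2k}h_k^{2\beta-2k+d-1})=O(c^2)$, so $f\in\mathcal K$ for small $c$. This gives the $k$th term when $\Delta<h_k/4$. Otherwise that term is $O(\Delta^\beta)$.

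To obtain $\Delta^\beta$, use a bump centered at $x$. If $\Delta\ge2\varepsilon$, a bump of radius $\Delta/2$ misses the band. If $\Delta<2\varepsilon$, a bump of radius $h_0$ is feasible with height of order $h_0^\beta\gtrsim\Delta^\beta$.

For the upper bound, let $f\in\mathcal K$. The treated design measure is dominated by the control measure, so $f_1$ has norm at most two under the treated measure. Choose bounded kernels $K$ on $[0,1]^{d-1}$ and $K_k$ on $[-1,1]$ with $\int Kq=q(0)$ and $\int K_kq=q^{(k)}(0)$ for polynomials of degree below $\beta$. Reflect coordinates so that $x'+h_k[0,1]^{d-1}$ stays in the cube. Taylor's theorem gives

$$\varepsilon^{-k}\iint K(v)K_k(t)f_1(x'+h_kv,\varepsilon t)\,dv\,dt=\partial_d^kf_1(x^\circ)+O(h_k^{\beta-k}).$$

By Cauchy–Schwarz, the left side is $O(\varepsilon^{-k}(n_1h_k^{d-1})^{-1/2})$, which is $O(h_k^{\beta-k})$ when $h_k<1$. When $h_k=1$, the derivative is bounded because $f\in\mathcal F$. Taylor expansion from $x^\circ$ to $x$ completes the proof. ∎

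**Arbitrary metrics (Theorem 3).** Let $n(x,r)$ count the donors within distance $r$ of $x$, and set

$$t(x)=\min\big\{1,\ \inf\{r:r^2n(x,r)\ge1\}\big\}.$$

This function is positive and 1-Lipschitz. Uniform weights on a ball give $B\le3t/2$.

For $r=2^{-j}\le1$, put $O_r=\{r/2<t<4r\}$. We use the random partition of Calinescu et al. (2005). Draw $R$ uniformly from $[r/8,r/4]$ and order the donors uniformly at random. Assign each point of $O_r$ to the first donor within distance $R$, if there is one.

Each resulting cell $H$ has diameter at most $r/2$, so it contains fewer than $4/r^2$ donors. Therefore

$$\psi_H=\min\{r/2,\ \varrho(\cdot,\mathcal X\setminus H)\}$$

is 1-Lipschitz and satisfies $\sum_i\psi_H(x_i)^2\le1$. Grouping the scales by $j\bmod3$ gives three finite families, each with disjoint nonzero sets. A fourth family contains the single function $\min\{1,\min_i\varrho(\cdot,x_i)\}$. Choose one of the four families uniformly and draw signs. The proof of (14) applies unchanged, with one arm and $b=0$.

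Fix $x$ and the dyadic $r$ with $r\le t(x)<2r$. If all donors are at distance at least $r/16$, the fourth family gives the claim. Otherwise put

$$\theta=\frac{r}{32\,(1+\log(4/r^2))}.$$

The ball of radius $\theta$ around $x$ lies in $O_r$. Consider the first donor in the random order within distance $R+\theta$ of $x$. It captures the whole ball unless its distance is within $\theta$ of $R$. For the $k$th nearest donor, this failure has probability at most $(16\theta/r)/k$, because it must precede all nearer donors.

Fewer than $4/r^2$ donors are eligible, so the total failure probability is at most $1/2$. Thus $\psi_H(x)\ge\theta$ for some $H$ with probability at least $1/2$. Together with (14) and $B(x)\le3r$, this proves the lower bound.

For sharpness we use expanders, as in Linial et al. (1995). Take 3-regular expanders on $n$ vertices, with edge length $n^{-1/2}$, one donor per vertex, and uniform $Q$. By edge expansion and the co-area formula, the average of $|g(x)-g(z)|$ over all pairs is at most a constant times its average over edges. Apply this to the conditional CDF at each threshold and integrate. The average pairwise $W_1$ distance is $O(n^{-1/2})$, so the pooled empirical law has risk $O(n^{-1/2})$.

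Any probability weights either put half their mass on the nearest $\sqrt n$ donors or put half their mass at least $c\log n$ edges away. In the first case $\|q\|_2\ge n^{-1/4}/2$. The diameter is $O(\log n)$ edges, so $B(x)\asymp n^{-1/2}\log n$. Hence $B/\log(2/B)\asymp n^{-1/2}$. ∎

## C LIMITATIONS

**Representation and tuning.** The representation is fixed, and the orders, radii, and bias bound are known. We do not analyze outcome-trained metrics or adaptation to these parameters. The constant in Theorem 1 deteriorates rapidly with dimension and smoothness.

**Unknown random designs.** The fixed-design guarantee needs no propensity model. We show that the same weights attain the random-design minimax risk only for bounded covariates and $\min(\alpha,\beta)>d/2$.

**Scope of optimality.** The results concern worst-case risk over $\mathcal P$, so a generator can do better under additional structure. For orders above one, (3) is smoothness in the mixture sense and excludes atoms that move with $x$. We bound the error of the endpoint law; fitting and integrating a flow adds its own error.
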